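# Contextual Low-Rank Bandits in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual bandit with $S$ contexts, $K$ arms and a reward matrix of rank $r$ has about $r(S+K)$ parameters, which suggests regret of order $\sqrt{(S+K)T}$ at fixed rank. The best known guarantee for a polynomial-time algorithm is of order $(S+K)^{3/4}\sqrt T$, even for well-conditioned matrices. We close this gap. If the nonzero singular values of the normalized reward matrix are at least $\sigma$, our algorithm has regret $\widetilde O\big(r^{5/2}\sqrt{(S+K)T/\sigma}+(S+K)/\sigma^2\big)$ under any unknown context distribution. It uses one singular value decomposition and polylogarithmically many linear programs. The main step concerns linear bandits whose parameters split into one block per context and one block per arm. We show that these models amplify misspecification by a polynomial in the block size and logarithmic factors, rather than by the square root of the total dimension.

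## 1 Introduction

A recommender system sees a user, offers an item and observes a reward. Learning every user–item pair separately leads to regret of order $\sqrt{SKT}$. The usual remedy is to assume that the matrix of mean rewards has small rank.

Lee et al. [1] asked whether this assumption permits regret $\widetilde O(\sqrt{\mathrm{poly}(r)(S+K)T})$. Jedra et al. [2] studied efficient algorithms for incoherent, well-conditioned matrices. They obtained $\widetilde O(r^{5/4}(S+K)^{3/4}\sqrt T)$ and left the optimal dependence on $S+K$ open. In this paper we determine that dependence for polynomial-time algorithms.

The exponent $3/4$ arises as follows. After $n$ rounds of exploration, one can linearize the set of low-rank matrices around a spectral estimate. This gives a linear bandit of dimension $D\approx r(S+K)$ whose entries are misspecified by $\eta\approx(S+K)/n$. Algorithms for misspecified linear bandits pay $\sqrt D\,\eta T$, and the factor $\sqrt D$ is essentially unavoidable for general features [7, 8]. Balancing this cost against $n$ gives $(S+K)^{3/4}\sqrt T$.

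In the linearized model, however, entry $(i,j)$ depends only on $r$ parameters of row $i$ and $r$ parameters of column $j$. We call such models *two-sided*. Our main results are the following.

1. *An experimental design for two-sided models.* Within any set of entries, we efficiently select a few per row that control the remaining ones in maximum norm, outside a small set of rows.

2. *Misspecification without a dimension factor.* Two-sided bandits admit regret $\widetilde O(r^{5/2}\sqrt{(S+K)T}+r^{3/2}\eta T)$ in polynomial time, without knowledge of $\eta$. Here the reward matrix need not have low rank.

3. *Minimax regret for well-conditioned low-rank bandits in polynomial time.* For constant $r$ and $\sigma$, we obtain regret $\widetilde O(\sqrt{(S+K)T})$ and a matching lower bound. The upper bound also covers nearly low-rank matrices.

Our low-rank guarantee depends on conditioning, as does that of [2]. We do not resolve whether this dependence can be removed in polynomial time.

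**Outline.** Section 2 reviews earlier work and Section 3 defines the models. Section 4 treats two-sided bandits, and Section 5 treats low-rank bandits. All proofs are in the supplement.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\iota=\lceil10\log_2(2SKT)\rceil$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\sigma_k(\cdot)$ the $k$-th singular value, and $A^+$ the pseudoinverse. The letters $C,C_0,c$ denote universal constants. The relation $\lesssim$ hides such constants, and $\widetilde O$ also hides powers of $\iota$.

## 2 Related Literature

Efficient algorithms with regret of order $\sqrt{(S+K)T}$ are known for special low-rank structures. Lee et al. [1] treat matrices with at most $r$ distinct rows, and Lu and Zhang [3] give optimal regret in that model. Pal et al. [4] treat clustered users under incoherence assumptions. Jain and Pal [5] obtain $\sqrt T$ regret at rank one in a related protocol. For general rank and no spectral assumption, the bound in [1] is $\widetilde O((S+K)^{1/(3r+2)}T^{(3r+1)/(3r+2)})$.

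The closest work is [2]. The reduction to a misspecified linear bandit comes from that paper, which builds on the linearization of Jun et al. [6]. We keep this reduction and solve the resulting linear problem more accurately. Regression-based contextual bandit methods do not suffice for this purpose, since their guarantees amplify misspecification by $\sqrt K$ [9]. Our handling of an unknown misspecification level follows the elimination analysis of [8].

The design combines several known tools: leave-one-out sampling bounds [10, 11], barycentric spanners [12] and $\varepsilon$-nets [13]. Observing a few whole columns is familiar from adaptive matrix completion [14], and using a small vertex sample to shorten a union bound recalls the graph container method [15]. The new point is that, when rows have at most $d$ entries, only $\widetilde O(r^2K/d)$ parameters survive these steps. The factor $1/d$ cancels the cost of sampling a sparse subset of each row.

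Our spectral stage uses the leading singular vectors of an empirical matrix of sampled pairs, as in matrix completion [16] and Markov state compression [17]. We follow it with the standard generalized Nyström identity, which avoids entrywise perturbation theory.

## 3 Low-Rank and Two-Sided Reward Models

In round $t\le T$, a context $i_t\in[S]$ is drawn independently from an unknown distribution $\nu$. We discard contexts of probability zero. The learner sees $i_t$, chooses $j_t\in[K]$ and receives $R_t\in[-1,1]$. Given the pair $(i_t,j_t)$, the reward is an independent draw from a fixed law with mean $M_{i_tj_t}$. The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big(\max_jM_{i_tj}-M_{i_tj_t}\Big).$$

**Definition 1 (Nearly Low-Rank Bandits).** Let $r\le\min(S,K)$, $0<\sigma\le1$ and $0\le\zeta\le\sigma/20$. An instance belongs to $\mathcal M(r,\sigma,\zeta)$ if there is a nonzero matrix $M^\circ$ of rank at most $r$ such that $\max_{ij}|M_{ij}-M^\circ_{ij}|\le\zeta$ and every nonzero singular value of $\mathrm{diag}(\nu)^{1/2}M^\circ/\sqrt K$ is at least $\sigma$.

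For uniform $\nu$ and a rank-$r$ matrix with incoherence $\mu$ and condition number $\kappa$ in the sense of [2], one may take $\sigma=\max_{ij}|M_{ij}|/(\kappa\mu^2r)$. Thus $\sigma$ is a constant for their homogeneous instances with rewards of unit scale.

**Definition 2 (Two-Sided Models).** Given known features $a_{ij},b_{ij}\in\mathbb R^r$, the two-sided space is
$$\mathcal T=\big\{B\in\mathbb R^{S\times K}:\ B_{ij}=\langle a_{ij},u_i\rangle+\langle b_{ij},v_j\rangle\text{ for some }u_1,\dots,u_S,v_1,\dots,v_K\in\mathbb R^r\big\}.$$

Polynomial time means polynomial in $S,K,T,r$ and the bit length of the data. As usual, we treat numerical linear algebra as exact.

## 4 Misspecified Two-Sided Bandits

### 4.1 An Anchored Design

An elimination algorithm can afford to sample only the set $G$ of pairs that may still be optimal. This set has no useful regularity. Moreover, contexts arrive at random, so the samples must be spread over the rows. The following design respects both constraints.

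**Algorithm 1 (Anchored Design).**

*Input:* $G\subseteq[S]\times[K]$, the features, and an integer $L\ge1$.

Set $G_0=G$ and $Q=\emptyset$. For $s=0,1,\dots$, put $d_s=2^{-s}K$ and $p_s=\min\{1,8r/d_s\}$, and do the following.

1. Draw $\iota$ independent subsets of $[K]$, each containing every arm independently with probability $p_s$. Their union $F_s$ is the set of *anchors*. Add to $Q$ every $(i,f)\in G_s$ with $f\in F_s$.

2. Let $H_s$ consist of those $(i,j)\in G_s$ that admit a representation
$$a_{ij}=\sum_{f\in F_s:\,(i,f)\in G_s}c_{ijf}\,a_{if},\qquad\sum_fc_{ijf}^2\le1.\tag{1}$$

3. Process $j=1,\dots,K$ in order. Row $i$ is *eligible* if $(i,j)\in H_s$ and it has been selected fewer than $L$ times in this pass. Select a set $P_j$ of at most $r$ eligible rows such that every eligible $i$ satisfies
$$b_{ij}=\sum_{k\in P_j}\lambda_{ijk}\,b_{kj},\qquad|\lambda_{ijk}|\le2.\tag{2}$$
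Add the entries $(k,j)$, $k\in P_j$, to $Q$.

4. Add each entry of $H_s$ to $Q$ independently with probability $\min\{1,L/d_s\}$.

5. Set $G_{s+1}=G_s\setminus H_s$. Stop if $p_s=1$.

*Output:* $Q$.

Step 2 is a minimum-norm least squares computation. The set in Step 3 is a $2$-approximate barycentric spanner, which exists and can be found in polynomial time [12].

**Theorem 1 (Design Guarantee).** *Let $\Gamma=32r^{3/2}\iota^{1/2}$. With probability at least $1-5S\iota2^{-\iota}$, the following hold.*

*(a) Every row contains at most $\iota(19r\iota+3L)$ entries of $Q$.*

*(b) For every $\tau>0$ and every $B\in\mathcal T$ with $|B_{ij}|\le\tau$ on $Q$, at most $18r^2\iota^3K/L$ rows contain an entry $(i,j)\in G$ with $|B_{ij}|>\Gamma\tau$.*

### 4.2 Regret Upper Bound

We allow a known offset $o_{ij}$ in the model.

**Algorithm 2 (Anchored Elimination).**

*Input:* the features, the offsets and $T$.

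1. Play arbitrarily for $n_1=\lceil\sqrt{ST}\rceil$ rounds, and let $q_i$ be the empirical frequency of context $i$. Contexts with $q_i<100\iota/n_1$ continue to play arbitrarily. Partition the others into groups $J$ according to the interval $(q,2q]$, $q\in\{1/2,1/4,\dots\}$, that contains $q_i$.

2. Put $\varepsilon=r^2\sqrt{(S+rK)/T}$, $\Delta_\ell=2^{1-\ell}$ and $A_0(i)=[K]$. For each group in parallel, run the following batch for $\ell=0,1,\dots$ while $\Delta_\ell\ge\varepsilon$.

   - Set
   $$L_\ell=\Big\lceil\frac{r^2K\Delta_\ell}{|J|\varepsilon}\Big\rceil,\quad\tau_\ell=\frac{\Delta_\ell}{24\Gamma},\quad m_\ell=\Big\lceil\frac{2\iota}{\tau_\ell^2}\Big\rceil,\quad h_\ell=\iota(19r\iota+3L_\ell)m_\ell.$$
   Obtain $Q$ from Algorithm 1 with $G=\{(i,j):i\in J,\ j\in A_\ell(i)\}$ and $L=L_\ell$.
   - During the next $\lceil4h_\ell/q\rceil$ rounds, each $i\in J$ plays each of its entries in $Q$ exactly $m_\ell$ times, and then plays any arm of $A_\ell(i)$. Let $Y_{ij}$ be the mean of those $m_\ell$ rewards. If the sampling is incomplete, leave the active sets unchanged.
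   - Otherwise, find $\widehat B\in\mathcal T$ minimizing $\max_{(i,j)\in Q}|Y_{ij}-o_{ij}-B_{ij}|$ by linear programming. With $\widehat M=o+\widehat B$, set
   $$A_{\ell+1}(i)=\Big\{j\in A_\ell(i):\ \widehat M_{ij}\ge\max_{k\in A_\ell(i)}\widehat M_{ik}-\Delta_\ell/4\Big\}.$$

3. After its last batch, each group plays arbitrary active arms.

**Theorem 2 (Upper Bound for Two-Sided Bandits).** *Suppose that there are $B^*\in\mathcal T$ and a nonincreasing function $\eta$, both unknown, such that*
$$|M_{ij}-o_{ij}-B^*_{ij}|\le\eta(\nu_i)\qquad\text{for all }i,j.\tag{3}$$
*Then Algorithm 2 runs in polynomial time and*
$$\mathrm{Reg}_T=\widetilde O\Big(r^2\sqrt{(S+rK)T}+r^{3/2}\,T\sum_i\nu_i\,\eta(\nu_i/8)\Big).$$

For constant $\eta$, the last term is $r^{3/2}\eta T$. Allowing $\eta$ to vary lets us model rare contexts less accurately.

**Remark 1 (Exceptional rows).** The algorithm may eliminate the best arm of some contexts. A context that first fails in batch $\ell$ loses about $\Delta_\ell$ per visit, because its worse arms have already been removed. Theorem 1 limits the fraction of such contexts to $\widetilde O(\varepsilon/\Delta_\ell)$. The $1/L$ decay in that theorem is what makes this affordable at every scale.

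### 4.3 Extension to Smooth Latent Models

Theorem 2 converts a parametric-rate estimator into a bandit algorithm.

**Corollary 1.** *Let $M_{ij}=f(\alpha_i,\beta_j)$ with $\alpha_i,\beta_j\in\mathbb R^r$. Assume that $f$ and its gradient are known and efficiently computable, and that $\|\nabla^2f\|\le H$. Suppose that, for any $n$, a polynomial-time procedure uses $n$ rounds and estimates every $\alpha_i$ and $\beta_j$ with squared error at most $\gamma(S+K)/n$, with probability at least $1-1/T$. Then, given $H$ and $\gamma$, a polynomial-time algorithm has regret*
$$\widetilde O\Big(r^2\sqrt{(S+rK)T}+r^{3/4}\sqrt{H\gamma(S+K)T}\Big).$$

## 5 Minimax Regret of Low-Rank Bandits

### 5.1 A Spectral Method for Constructing Features

**Algorithm 3 (Spectral Anchored Elimination).**

*Input:* $r$, $T$ and $n_0$. In Steps 1–3, arms are chosen uniformly at random.

1. Use $n_0$ rounds to compute empirical context frequencies $q_i$. Let $I=\{i:q_i\ge100\iota/n_0\}$. Put $w_i=q_i^{-1/2}$ for $i\in I$ and $w_i=0$ otherwise.

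2. From $n_0$ fresh rounds, form
$$\widetilde N=\frac{\sqrt K}{n_0}\sum_tw_{i_t}R_t\,e_{i_t}e_{j_t}^\top.$$
Let $U\in\mathbb R^{S\times r}$ and $V\in\mathbb R^{K\times r}$ contain its leading $r$ left and right singular vectors. Denote their rows by $U_i$ and $V_j$.

3. Use $n_0$ further rounds. For $i\in I$, let $\hat x_i$ be the coordinatewise median-of-means estimate, with $8\iota$ blocks, of the vectors $\sqrt KR_tV_{j_t}$ over rounds with $i_t=i$. Set $\hat x_i=0$ for $i\notin I$. Let $\hat z_j$ be the same estimate of the vectors $w_{i_t}R_tU_{i_t}$ over rounds with $j_t=j$.

4. Run Algorithm 2 with $a_{ij}=\hat z_j$, $b_{ij}=\hat x_i$ and $o=0$ until round $T$.

**Proposition 1 (Linearization Error).** *Let the instance belong to $\mathcal M(r,\sigma,\zeta)$ and let $n_0\ge C_0(S+K)\iota/\sigma^2$. With probability at least $1-C/T$, the features in Step 4 satisfy (3) with*
$$\eta(p)=\mathbf 1\Big\{p\le\frac{200\iota}{n_0}\Big\}+\zeta+\frac C\sigma\Big(\zeta+\sqrt{\frac{r\iota}{pn_0}}\Big)\Big(\zeta+\sqrt{\frac{rK\iota}{n_0}}\Big).$$

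### 5.2 Regret Upper Bound

**Theorem 3 (Upper Bound).** *Take*
$$n_0=\Big\lceil C_0(S+K)\iota/\sigma^2+\sqrt{ST}+r^{5/4}(SK)^{1/4}\sqrt{T/\sigma}\Big\rceil.$$
*Algorithm 3 runs in polynomial time and, on every instance in $\mathcal M(r,\sigma,\zeta)$, satisfies*
$$\mathrm{Reg}_T=\widetilde O\Big(r^2\sqrt{(S+rK)T}+r^{5/4}(SK)^{1/4}\sqrt{\frac T\sigma}+\frac{S+K}{\sigma^2}+r^2\zeta T\Big).$$

**Remark 2 (Required knowledge).** The algorithm uses neither $\nu$ nor $\zeta$, and $r$ is only an upper bound on the rank. If $\sigma$ is also unknown, the choice $n_0=\lceil\sqrt{(S+K)T}\rceil$ gives regret $\widetilde O(r^{5/2}\sqrt{(S+K)T}/\sigma+(S+K)/\sigma^4+r^2\zeta T)$.

**Remark 3 (Computation).** No rank-constrained fit to partially observed entries is needed. After the singular value decomposition, the algorithm computes at most $\iota^2$ designs and solves as many linear programs, each with at most $r(S+K)+1$ variables.

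### 5.3 Minimax Lower Bound

Standard constructions show that good conditioning does not permit a better rate, regardless of running time.

**Theorem 4 (Lower Bound).** *Let $r\ge2$, $\sigma\le1/4$, $S\ge3$ and $T\ge8(S+K)$. Every algorithm has regret at least $c\sqrt{(S+K)T}$ on some instance in $\mathcal M(r,\sigma,0)$.*

Hence, for fixed $r\ge2$ and $\sigma\le1/4$, the minimax regret over $\mathcal M(r,\sigma,0)$ is $\sqrt{(S+K)T}$ up to logarithms, and it is attained in polynomial time.

## 6 Summary

Two-sided linear models tolerate misspecification far better than general linear models of the same dimension. Combined with a spectral linearization, this gives the optimal dependence on $S$, $K$ and $T$ for well-conditioned low-rank bandits in polynomial time. We have not optimized the powers of $r$. The main remaining computational question is whether efficient algorithms must pay for small singular values.

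# Supplement

Sections A and B rely on the technical lemmas in Section C.

## A Proofs for Results of Section 4

### A.1 Proof of Theorem 1

There are at most $\log_2K+1\le\iota$ passes. In the last one, every remaining entry is an anchor entry and satisfies (1) trivially. Hence the sets $H_s$ partition $G$.

**Step 1: sizes.** We show inductively that every row of $G_s$ has at most $d_s$ entries. This holds for $s=0$. If $p_s<1$, apply Lemma 1 to the vectors $a_{ij}$ in one row of $G_s$. A single random subset leaves at most $2r/p_s=d_s/4$ entries uncovered in expectation, and thus at most $d_s/2$ with probability at least $1/2$. Enlarging the anchor set preserves (1). The row therefore has at most $d_{s+1}$ entries in $G_{s+1}$, except with probability $2^{-\iota}$.

By Lemma 3(a), each of the following also fails with probability at most $2^{-\iota}$:

- a given row has at most $16r\iota$ anchor entries in pass $s$;
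- $|F_s|\le16r\iota K/d_s$;
- a given row receives at most $2L+3\iota$ entries in Step 4 of the algorithm.

Step 3 of the algorithm adds at most $L$ entries to each row. Summing over the passes proves (a).

**Step 2: eliminating the row parameters.** By scaling, take $\tau=1$. Fix a pass $s$, and let $B\in\mathcal T$ have parameters $(u,v)$ and satisfy $|B_{ij}|\le1$ on $Q$. For $(i,j)\in H_s$, use the minimum-norm coefficients in (1) to define
$$\phi_{ij}(v)=\sum_fc_{ijf}\langle b_{if},v_f\rangle.$$
By (1), $\sum_fc_{ijf}B_{if}=\langle a_{ij},u_i\rangle+\phi_{ij}(v)$. Consequently,
$$E_{ij}:=B_{ij}-\langle b_{ij},v_j\rangle+\phi_{ij}(v)=\sum_fc_{ijf}B_{if}.$$
The anchor entries lie in $Q$, so the Cauchy–Schwarz inequality gives $|E_{ij}|\le\rho:=4\sqrt{r\iota}$.

**Step 3: eliminating the other column parameters.** Call a row *saturated* if it is selected $L$ times in this pass. There are at most $rK/L$ saturated rows. Let $H_s'$ be the part of $H_s$ outside these rows. Every entry of $H_s'$ satisfies (2), so we may define
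$$\psi_{ij}(v)=\phi_{ij}(v)-\sum_{k\in P_j}\lambda_{ijk}\phi_{kj}(v).$$
By (2),
$$B_{ij}+\psi_{ij}(v)=E_{ij}-\sum_{k\in P_j}\lambda_{ijk}E_{kj}+\sum_{k\in P_j}\lambda_{ijk}B_{kj}.$$
Since $(k,j)\in Q\cap H_s$ for $k\in P_j$, we obtain
$$|B_{ij}+\psi_{ij}(v)|\le\theta:=\rho+2r(\rho+1)\qquad\text{on }H_s'.\tag{4}$$
The linear forms $\psi_{ij}$ do not depend on $B$, and they are fixed before the random sample in Step 4 of the algorithm is drawn. They involve only the anchor parameters $(v_f)_{f\in F_s}$, whose number is
$$D=r|F_s|\le16r^2\iota K/d_s.$$

**Step 4: a union bound.** Let $Z(v)=\{(i,j)\in H_s':|\psi_{ij}(v)|>\theta+1\}$. By (4), this set is disjoint from $Q$. It is determined by the signs of at most $2SK$ affine functions on $\mathbb R^D$. By Lemma 2, there are at most $(4SK+1)^D\le e^{\iota D}$ such sets as $v$ varies.

The random sample misses a fixed set of size $k$ with probability at most $e^{-kL/d_s}$. Therefore, except with probability $e^{-\iota}$, every set $Z(v)$ that it misses has size at most
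$$(D+1)\iota d_s/L\le17r^2\iota^2K/L.$$
On $H_s'\setminus Z(v)$, inequality (4) gives $|B_{ij}|\le2\theta+1\le8r\rho=\Gamma$.

Each pass thus contributes at most $(17r^2\iota^2+r)K/L$ exceptional rows, which proves (b). The failure probability per pass is at most $(3S+2)2^{-\iota}$. $\square$

### A.2 Proof of Theorem 2

Assume the conclusion of Lemma 4 for the first $n_1$ rounds. Those rounds and the ungrouped contexts contribute regret $O(n_1+S\iota T/n_1)=\widetilde O(\sqrt{ST})$. There are at most $\iota$ groups, and each has at most $\iota$ batches because $\varepsilon\ge T^{-1/2}$.

Fix a group $J$. Its contexts satisfy $q/2\le\nu_i\le4q$. Hence $\eta_J:=\max_{i\in J}\eta(\nu_i)$ is at most $\eta(\nu_i/8)$ for every $i\in J$.

**Step 1: successful batches.** Call batch $\ell$ *successful* if the conclusions of Theorem 1 hold, every context in $J$ appears at least $h_\ell$ times, and $|Y_{ij}-M_{ij}|\le\tau_\ell$ on $Q$. The first two conditions ensure that sampling is completed. Each context has at least $2h_\ell$ expected visits. Theorem 1, Lemma 3(a) and Hoeffding's inequality show that a batch fails with probability at most $CSK\iota2^{-\iota}$. The probability of any failure, including that of Lemma 4, is $O(1/T)$. Failures therefore contribute $O(1)$ regret.

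In a successful batch, $B^*$ has objective value at most $\tau_\ell+\eta_J$ in the linear program. Thus $|\widehat B-B^*|\le2(\tau_\ell+\eta_J)$ on $Q$. Apply Theorem 1(b) to $\widehat B-B^*$. Outside a set of rows $X_\ell\subseteq J$, all active entries satisfy
$$|\widehat M_{ij}-M_{ij}|\le3\Gamma(\tau_\ell+\eta_J)=\Delta_\ell/8+3\Gamma\eta_J.\tag{5}$$
The choice of $L_\ell$ and the inequality $q|J|\le2\nu(J)$ give
$$\nu(X_\ell)\le4q\cdot\frac{18r^2\iota^3K}{L_\ell}\le144\,\iota^3\,\nu(J)\,\frac{\varepsilon}{\Delta_\ell}.\tag{6}$$

**Step 2: quality of the active arms.** Let $i\notin X_\ell$ and write $\mu_\ell=\max_{j\in A_\ell(i)}M_{ij}$. By (5), every retained arm has mean at least $\mu_\ell-\Delta_\ell/2-6\Gamma\eta_J$. If an arm attaining $\mu_\ell$ is removed, the arm with the largest estimate exceeds its estimate by more than $\Delta_\ell/4$. That arm is retained, and by (5) its mean is at least $\mu_\ell-6\Gamma\eta_J$. In either case, $\mu_{\ell+1}\ge\mu_\ell-6\Gamma\eta_J$.

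By induction, if $i\notin X_0\cup\dots\cup X_{\ell-1}$, every arm in $A_\ell(i)$ is within $\Delta_\ell+6\ell\Gamma\eta_J$ of optimal. The active sets are nonempty and nested. So if $i$ first becomes exceptional in batch $k$, all its later arms are within $\Delta_k+6\iota\Gamma\eta_J$ of optimal.

**Step 3: summation.** Suppose that all earlier batches succeeded. By Step 2 and (6), the conditional expected regret from $J$ in a round of batch $\ell$ is at most
$$\nu(J)\big(\Delta_\ell+6\iota\Gamma\eta_J\big)+\sum_{k<\ell}\nu(X_k)\Delta_k\le\nu(J)\big(\Delta_\ell+6\iota\Gamma\eta_J+144\iota^4\varepsilon\big).$$
After the last batch, the same bound holds with $\varepsilon$ in place of $\Delta_\ell$. We have $m_\ell\lesssim r^3\iota^2/\Delta_\ell^2$, $\nu(J)\le4q|J|$ and $\Delta_\ell\ge\varepsilon$. Therefore
$$\Big\lceil\frac{4h_\ell}{q}\Big\rceil\nu(J)\Delta_\ell\lesssim|J|h_\ell\Delta_\ell\lesssim\iota\Big(r\iota|J|+\frac{r^2K\Delta_\ell}{\varepsilon}\Big)\frac{r^3\iota^2}{\Delta_\ell}\le\iota^4\,\frac{r^4(S+rK)}{\varepsilon}=\iota^4\varepsilon T.$$
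The group thus contributes $O(\iota^5\varepsilon T+\iota\Gamma\,\nu(J)\eta_JT)$. Since $\nu(J)\eta_J\le\sum_{i\in J}\nu_i\eta(\nu_i/8)$, summing over groups proves the regret bound. The algorithm computes at most $\iota^2$ designs and linear programs, so it runs in polynomial time. $\square$

### A.3 Proof of Corollary 1

Run the estimator for $n=\lceil r^{3/4}\sqrt{H\gamma(S+K)T}\rceil$ rounds. Let $o_{ij}$, $a_{ij}$ and $b_{ij}$ be the value and the two partial gradients of $f$ at $(\hat\alpha_i,\hat\beta_j)$. Take $u_i=\alpha_i-\hat\alpha_i$ and $v_j=\beta_j-\hat\beta_j$. Taylor's theorem gives (3) with the constant $\eta=H\gamma(S+K)/n$, and Theorem 2 completes the proof. $\square$

## B Proofs for Results of Section 5

### B.1 Proof of Proposition 1

Condition on Step 1 of Algorithm 3 and assume the conclusion of Lemma 4. Let $r_0=\mathrm{rank}(M^\circ)$, $W=\mathrm{diag}(\nu_iw_i)$ and $N=WM^\circ/\sqrt K$. We have $\nu_iw_i^2\le2$ for all $i$, and $W_{ii}\ge\sqrt{\nu_i/2}$ for $i\in I$.

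**Step 1: the core matrix.** The entries of $M^\circ$ are bounded by $2$, and $\nu(I^c)\le200S\iota/n_0$. For large $C_0$, Weyl's inequality gives
$$\sigma_{r_0}(N)\ge2^{-1/2}\big(\sigma-2\sqrt{\nu(I^c)}\big)\ge2\sigma/3.$$

The matrix $\widetilde N$ has mean $WM/\sqrt K$, which is within $\sqrt2\zeta$ of $N$ in Frobenius norm. Its independent summands $Z_t$ satisfy
$$\|Z_t\|\le\sqrt{\frac{K}{100\iota n_0}},\qquad\Big\|\sum_t\mathbb EZ_tZ_t^\top\Big\|\le\frac{2K}{n_0},\qquad\Big\|\sum_t\mathbb EZ_t^\top Z_t\Big\|\le\frac{2S}{n_0}.$$
By Lemma 3(c) and $\zeta\le\sigma/20$, for large $C_0$,
$$\|\widetilde N-N\|\le\sqrt2\zeta+C\sqrt{(S+K)\iota/n_0}\le\sigma/12.$$

Let $\Lambda=U^\top NV$. The matrix $U^\top\widetilde NV$ is diagonal and contains the leading singular values of $\widetilde N$. Two applications of Weyl's inequality give $\sigma_{r_0}(\Lambda)\ge2\sigma/3-\sigma/6=\sigma/2$. Thus $\Lambda$ has rank exactly $r_0$, and $\|\Lambda^+\|\le2/\sigma$.

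**Step 2: an exact factorization.** Let $x_i^\top$ be row $i$ of $M^\circ V/\sqrt K$, and let $z_j$ be column $j$ of $U^\top WM^\circ$. We claim that
$$M^\circ_{ij}=x_i^\top\Lambda^+z_j.\tag{7}$$
Write $M^\circ=\Phi\Psi^\top$, where both factors have $r_0$ columns. Put $\Lambda_1=U^\top W\Phi$ and $\Lambda_2=\Psi^\top V/\sqrt K$. Since $\Lambda=\Lambda_1\Lambda_2$ has rank $r_0$, the matrix $\Lambda_1$ has full column rank and $\Lambda_2$ has full row rank. Hence $\Lambda^+=\Lambda_2^+\Lambda_1^+$ and $\Phi\Lambda_2\Lambda^+\Lambda_1\Psi^\top=\Phi\Psi^\top$, which is (7).

**Step 3: estimating the factors.** Condition also on $U$ and $V$. By Lemma 3(a), in Step 3 of the algorithm each $i\in I$ appears at least $\nu_in_0/2\ge25\iota$ times, and each arm is played at least $n_0/(2K)\ge25\iota$ times.

Given the rounds in which context $i$ appears, the vectors used for $\hat x_i$ are independent and identically distributed. Their mean is $V^\top M_{i\cdot}^\top/\sqrt K$, which is within $\zeta$ of $x_i$. Their $k$-th coordinate has second moment at most $\sum_jV_{jk}^2=1$. Similarly, the vectors used for $\hat z_j$ have mean $U^\top WM_{\cdot j}$, which is within $\sqrt2\zeta$ of $z_j$. Their $k$-th coordinate has second moment at most $\sum_i\nu_iw_i^2U_{ik}^2\le2$. Lemma 3(b) yields
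$$\|\hat x_i-x_i\|\le\zeta+C\sqrt{\frac{r\iota}{\nu_in_0}}\quad(i\in I),\qquad\|\hat z_j-z_j\|\le\sqrt2\zeta+C\sqrt{\frac{rK\iota}{n_0}}.\tag{8}$$

**Step 4: linearization.** Set $v_j=\Lambda^+z_j$. Set $u_i=(\Lambda^+)^\top(x_i-\hat x_i)$ for $i\in I$, and $u_i=0$ otherwise. Let $B^*_{ij}=\langle\hat z_j,u_i\rangle+\langle\hat x_i,v_j\rangle$. For $i\in I$, identity (7) gives
$$M^\circ_{ij}-B^*_{ij}=(x_i-\hat x_i)^\top\Lambda^+(z_j-\hat z_j).$$
Together with (8) and $|M_{ij}-M^\circ_{ij}|\le\zeta$, this proves (3) on $I$. For $i\notin I$, we have $B^*_{ij}=0$ and $\nu_i\le200\iota/n_0$, so the indicator term in $\eta$ suffices. The total failure probability is at most $Cr(S+K)2^{-\iota}\le C/T$. $\square$

### B.2 Proof of Theorem 3 and Remark 2

Let $n_0\ge C_0(S+K)\iota/\sigma^2$. Using $\sum_i\sqrt{\nu_i}\le\sqrt S$, the function in Proposition 1 satisfies
$$\sum_i\nu_i\eta(\nu_i/8)\lesssim\frac{S\iota}{n_0}+\zeta+\frac1\sigma\Big(\zeta+\sqrt{\frac{rS\iota}{n_0}}\Big)\Big(\zeta+\sqrt{\frac{rK\iota}{n_0}}\Big)\lesssim\frac{S\iota}{n_0}+\sqrt r\,\zeta+\frac{r\iota\sqrt{SK}}{\sigma n_0}.$$
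The second inequality uses $\zeta\le\sigma$ and the lower bound on $n_0$. The first $3n_0$ rounds cost at most $6n_0$. Applying Theorem 2 conditionally on them gives
$$\mathrm{Reg}_T=\widetilde O\Big(n_0+r^2\sqrt{(S+rK)T}+r^2\zeta T+\frac{r^{3/2}ST}{n_0}+\frac{r^{5/2}\sqrt{SK}\,T}{\sigma n_0}\Big).\tag{9}$$
Substituting the stated value of $n_0$ proves the theorem.

For Remark 2, take $n_0=\lceil\sqrt{(S+K)T}\rceil$. If this value meets the lower bound on $n_0$, use (9). Otherwise $T\lesssim(S+K)\iota^2/\sigma^4$, and the trivial bound $\mathrm{Reg}_T\le2T$ suffices. $\square$

### B.3 Proof of Theorem 4

We use the following result from the proof of [18, Theorem 5.1]. Let $n\ge k\ge2$. Suppose that a uniformly random one of $k$ Bernoulli arms has mean $\frac12+\frac14\sqrt{k/n}$ and the others have mean $\frac12$. Then every algorithm has expected regret at least $c\sqrt{kn}$ in $n$ rounds.

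First, give all contexts the same row, drawn from this distribution with $k=K$ and $n=T$. The matrix has rank one and normalized singular value at least $1/2$. The regret is at least $c\sqrt{KT}$.

Second, let $g\in\{0,1\}^K$ have $\lceil K/2\rceil$ ones. Contexts $1$ and $2$ each have probability $1/4$, with rows $g$ and $\mathbf 1-g$. The remaining contexts are equally likely. Each has a row $\mu_1g+\mu_2(\mathbf 1-g)$, where $(\mu_1,\mu_2)$ is drawn independently from the distribution above with $k=2$ and $n=\lfloor T/(4S)\rfloor$.

This matrix has rank two. Its first two rows alone make both normalized singular values at least $1/\sqrt{12}>1/4$. Each remaining context appears at least $n$ times with probability at least $1/2$. Given the context sequence and all other rows, the learner faces a two-armed bandit in that context. The total regret is therefore at least $c(S-2)\sqrt n\gtrsim\sqrt{ST}$. Taking the larger of the two bounds completes the proof. $\square$

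## C Technical Lemmas

The first lemma is a leave-one-out bound of the type used in [10, 11].

**Lemma 1.** *Let $y_1,\dots,y_n\in\mathbb R^r$. Say that $F\subseteq[n]$ covers $j$ if $y_j=\sum_{f\in F}c_fy_f$ for some $c$ with $\|c\|\le1$. If $F$ contains each index independently with probability $p$, the expected number of uncovered indices is at most $2r/p$.*

*Proof.* For fixed $F$ and $j,f\in F$, put $\Pi_{jf}=y_j^\top(\sum_{k\in F}y_ky_k^\top)^+y_f$. The matrix $\Pi$ is an orthogonal projection of trace at most $r$, and $y_j=\sum_f\Pi_{jf}y_f$. If $\Pi_{jj}\le1/2$, the coefficients $\Pi_{jf}/(1-\Pi_{jj})$, $f\ne j$, represent $y_j$ and have squared norm $\Pi_{jj}/(1-\Pi_{jj})\le1$. Thus at most $2r$ indices $j\in F$ are not covered by $F\setminus\{j\}$.

The event $\mathcal E_j$ that $F\setminus\{j\}$ does not cover $j$ is independent of the event $j\in F$. Hence $p\sum_j\mathbb P(\mathcal E_j)\le2r$. Every index not covered by $F$ satisfies $\mathcal E_j$. $\square$

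**Lemma 2.** *Any $n$ affine functions on $\mathbb R^D$ realize at most $(2n+1)^D$ sign patterns in $\{-,0,+\}^n$.*

*Proof.* Let $g(n,D)$ be the maximum number of patterns. Each pattern occupies a convex set. A new nonconstant function divides such a set into at most three parts, and divides it only if the set meets its zero hyperplane. Hence $g(n,D)\le g(n-1,D)+2g(n-1,D-1)$. Induction from $g(0,D)=g(n,0)=1$ gives the bound. $\square$

**Lemma 3 (Standard Concentration Bounds).**

*(a) Let $X$ be a sum of independent Bernoulli variables with $\mathbb EX\le\mu$. For $t\ge0$, we have $\mathbb P(X\ge2\mu+t)\le(e/4)^\mu2^{-t}$. Also, $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$.*

*(b) Given $n\ge8\iota$ independent copies of a variable with variance at most $s^2$, form $8\iota$ blocks of size $\lfloor n/(8\iota)\rfloor$. With probability at least $1-e^{-\iota}$, the median of the block means is within $8s\sqrt{\iota/n}$ of the expectation.*

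*(c) Let $Z_t$ be independent $S\times K$ matrices with $\|Z_t\|\le b$. Suppose that $\|\sum_t\mathbb EZ_tZ_t^\top\|$ and $\|\sum_t\mathbb EZ_t^\top Z_t\|$ are at most $s^2$. With probability at least $1-(S+K)e^{-\iota}$, we have $\|\sum_t(Z_t-\mathbb EZ_t)\|\le C(s\sqrt\iota+b\iota)$.*

Part (a) is Chernoff's bound. Part (b) follows from Chebyshev's inequality within blocks and Hoeffding's inequality across blocks. Part (c) is the matrix Bernstein inequality [19, Theorem 1.6].

**Lemma 4.** *Let $q_i$ be the empirical frequencies of $n$ independent contexts, and let $I=\{i:q_i\ge100\iota/n\}$. With probability at least $1-2S2^{-\iota}$, every $i\in I$ satisfies $\nu_i/2\le q_i\le2\nu_i$, and every $i\notin I$ satisfies $\nu_i\le200\iota/n$.*

*Proof.* By Lemma 3(a), a context with $\nu_i\ge50\iota/n$ satisfies $\nu_i/2\le q_i\le2\nu_i$ except with probability $2\cdot2^{-\iota}$. A context with $\nu_i<50\iota/n$ belongs to $I$ with probability at most $2^{-\iota}$. A union bound gives both claims. $\square$
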